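# The Price of Free Flow: Sharp Conditioning of Burgers' Equation with Neumann and Robin Boundary Conditions, and Its Consequences for Operator Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments show that boundary conditions (BCs) strongly affect the accuracy of neural operators. We determine how much harder a BC can make the underlying problem for Burgers' equation with viscosity $\nu$. With periodic or Dirichlet BCs, the solution operator is an $L^1$ contraction. With Neumann or Robin BCs, we prove that its Lipschitz constant at a fixed time is $\exp(\Theta(\nu^{-1/2}))$. For Neumann BCs, the supremum over all times is $\exp(\exp(\Theta(\nu^{-1})))$. Three consequences follow, each with upper and lower bounds of the same order. A BC violation of size $\exp(-c\nu^{-1/2})$ can cause an error of order one. Uniform accuracy requires $\exp(\Theta(\nu^{-1/2}))$ mesh points for $C^k$ inputs and $\Theta(\nu^{-1/2})$ points for analytic inputs, a rate attained by the Chebyshev grid. For Gaussian inputs, the best $\Lambda$-Lipschitz surrogate fails on a fraction $\Theta(1/\Lambda)$ of the samples until $\Lambda$ is exponentially large.

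**Keywords:** neural operator, Burgers' equation, Neumann and Robin boundary conditions, condition number, spectral method.

## 1. Introduction

The analysis of a numerical method begins with the conditioning of the problem, which limits what any algorithm can achieve. Learned solvers obey the same limits. They are usually developed on periodic problems and then transferred to other BCs, and a loss of accuracy is attributed to the architecture. This leaves a basic question open: how much of the difficulty is created by the BC itself?

Operator learning methods include spectral architectures such as the Fourier neural operator [1] and encoder–decoder architectures such as DeepONet [2]. Their theory has two main branches. Upper bounds emulate a stable numerical scheme [3, 4] and inherit its stability constant. Lower bounds mostly concern large classes of operators or governing laws [5, 6]. Neither branch isolates the effect of the BC on a fixed equation.

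Liu et al. [7] introduced the orthogonal polynomial neural operator (OPNO), which works on Chebyshev grids and satisfies the BCs exactly. Their first benchmark is Burgers' equation with Neumann BCs, a model of free inflow and outflow. It is designed to differ from the periodic benchmark of [1] essentially only in its BC. They argue that exact enforcement is essential, and they trace the larger errors of competing models to a few "hard" samples. In the follow-up study [8], the worst errors of the spectral neural operators remain about four to ten times their mean errors.

We study the solution operator behind these observations. On $I=[0,L]$, consider
$$u_t+uu_x=\nu u_{xx},\qquad u(\cdot,0)=u_0,\tag{1}$$
subject to
$$\partial_{\mathbf n}u+\beta u=0\quad\text{on }\partial I,\qquad \beta\ge 0.\tag{2}$$
This is the Neumann BC if $\beta=0$ and the Robin BC if $\beta>0$. Let $S_tu_0=u(\cdot,t)$, and let $B_M$ be the closed ball of radius $M$ in $C(I)$. The condition number is
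$$\kappa_\nu(t)=\sup_{u_0\ne\tilde u_0\in B_M}\frac{\|S_tu_0-S_t\tilde u_0\|_1}{\|u_0-\tilde u_0\|_1}.$$
For periodic or Dirichlet BCs, the classical $L^1$ contraction gives $\kappa_\nu\le1$. For (2), the standard Gronwall argument only gives $e^{C/\nu}$ at a fixed time.

The closest analysis is that of Guès, Métivier, Williams and Zumbrun [9]. They ask for the best linearized estimates under Neumann BCs. For smooth, totally incoming solutions of systems, they obtain estimates with an algebraic loss in $\nu$. Their setting excludes shocks.

Burns, Gilliam and their coauthors [10, 11] showed that finite precision can produce false steady states under Neumann BCs. The related supersensitivity of Dirichlet problems is studied in [12]. Those results concern boundary perturbations and long-time behavior. Growth of the form $\exp(C\sqrt{t/\nu})$ has also been proposed, by a different mechanism, for periodic Navier–Stokes flows [13]. For (1)–(2) at a fixed time, we know of no earlier superpolynomial lower bound on $\kappa_\nu$, and of no general upper bound below $e^{C/\nu}$.

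Section 2 turns the linearized problem into a second Burgers problem. Section 3 states the main theorems, and Section 4 applies them to operator learning. The longer proofs are in the appendices. Our findings are as follows.

**A sharp square-root law.** For every fixed $M,T>0$ and $\beta\ge0$, we have $\log\kappa_\nu(T)\asymp\nu^{-1/2}$. The lower bound is attained on a fixed line of smooth inputs.

**The precision required of a BC.** A violation of size $e^{-C/\sqrt\nu}$ is harmless, whereas one of size $e^{-c/\sqrt\nu}$ can change the solution by order one.

**An exponential separation between BCs.** For $C^k$ inputs, the mesh needed for uniform accuracy is bounded independently of $\nu$ under periodic or Dirichlet BCs. Under (2), it is exponentially large for every architecture.

**A law for hard samples.** Under the Gaussian input model of [7], hard samples are unavoidable for every surrogate with a moderate Lipschitz constant. We determine their smallest possible frequency up to a constant factor.

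## 2. The solution operator and its linearization

Fix $L,M,T>0$ and $\beta\ge0$, and write $S=S_T$. The positive constants $c,C$ may depend on these parameters, but not on $\nu$ or on the solution. Throughout, $\nu$ is sufficiently small. We use the notation
$$a(t)=u(0,t),\qquad \mathcal D_bz=z_t+bz_x-\nu z_{xx},\qquad \mathcal Lv=v_t+(uv)_x-\nu v_{xx}.$$

We take the following facts from standard parabolic theory [14]. For $u_0\in C(I)$, problem (1)–(2) has a unique solution, continuous up to $t=0$ and smooth for $t>0$. The maps $S_t$ preserve order and preserve $B_M$. The solution is a $C^1$ function of $u_0$ in the uniform norm. Its derivative in a direction $v_0$ solves the *linearized problem*, namely $\mathcal Lv=0$ with the BC (2). This problem also preserves order.

Our main tool is the classical Bäcklund transformation of Burgers' equation, which comes from the Cole–Hopf substitution [15]. What matters here is its effect on the BC.

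**Lemma 2.1.** *Let $v\ge0$ solve $\mathcal Lv=0$, with $v_x=\beta v$ at $x=0$. Suppose that the constant $V_0$ makes*
$$V(x,t)=V_0+\int_0^t(a(s)-\nu\beta)v(0,s)\,ds-\int_0^xv(y,t)\,dy$$
*positive on the time interval considered. Then $\ell=u+2\nu v/V$ solves Burgers' equation, and $\ell\ge u$. The gap $\gamma(t)=\ell(0,t)-a(t)$ satisfies*
$$\ell_x(0,t)=\beta\ell(0,t)+\frac{\gamma^2}{2\nu},\qquad \frac{d}{dt}\log V(0,t)=\frac{(a-\nu\beta)\gamma}{2\nu}.\tag{3}$$

*Proof.* We have $V_x=-v$ and $V_t=uv-\nu v_x$, so $\mathcal D_uV=0$. Hence $q=-2\nu(\log V)_x$ solves $q_t+(uq+q^2/2)_x=\nu q_{xx}$. Adding (1) shows that $\ell=u+q$ solves Burgers' equation. At $x=0$ we have $q_x=\beta q+q^2/(2\nu)$ and $V_t=(a-\nu\beta)v$, which gives (3). ∎

The identities (3) explain the square root informally. A gap $\gamma$ amplifies perturbations at a rate of order $\gamma/\nu$. It also lowers the inflow value of $\ell$ at a rate of order $\gamma^2/\nu$. Since the inflow value can only fall by a bounded amount, the most effective gap is $\gamma\asymp\sqrt\nu$. One may picture a shock hovering next to the inflow boundary, like a canard in a slow–fast system [16]. The proofs do not rely on this picture.

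## 3. The condition number

### 3.1. Fixed time

**Theorem 3.1 (Square-root law).** *For all sufficiently small $\nu$,*
$$e^{c/\sqrt\nu}\le\kappa_\nu(T)\le\sup_{0\le t\le T}\kappa_\nu(t)\le e^{C/\sqrt\nu}.$$

The upper bound is proved in Appendix A. The lower bound follows by taking $p$ constant in the next theorem, which is proved in Appendix B.

**Theorem 3.2 (Critical inputs).** *There are a smooth function $f$, constant near each endpoint, and positive constants $r_0,s_0,x_0,c_0,c_1$, all independent of $\nu$, with the following property for sufficiently small $\nu$.*

*For every $\tilde f\in C(I)$ with $\|\tilde f-f\|_\infty<r_0$, there is $s_*\in(0,s_0)$ such that $u_*=\tilde f+s_*$ satisfies $\|u_*\|_\infty\le M-r_0$ and*
$$\|S(u_*+p)-Su_*\|_1\ge c_0$$
*for every continuous $p$ with*
$$0\le p\le r_0,\qquad \int_0^{x_0}p\,dx\ge e^{-c_1/\sqrt\nu}.$$

Thus the instability persists over an open set of profiles, and it produces a change of order one. In the Neumann case, all the inputs $f+s$ satisfy the BC exactly.

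### 3.2. Long time

Long horizons arise when a learned time step is iterated. In this regime the condition number is far larger.

**Theorem 3.3 (Doubly exponential law).** *If $\beta=0$, then for all sufficiently small $\nu$,*
$$\exp(e^{c/\nu})\le\sup_{t\ge0}\kappa_\nu(t)\le\exp(e^{C/\nu}).$$

The proof is in Appendix C.

## 4. Consequences for operator learning

Fix an error tolerance $0<\epsilon<c_0/4$. In this section, constants may also depend on $\epsilon$ and on the input class or distribution.

### 4.1. Violating the BCs

**Theorem 4.1 (BC precision).**

*(a) Every $\hat u\in C^{2,1}(I\times[0,T])$ with $|\hat u|\le M$ satisfies*
$$\|\hat u(T)-S\hat u(0)\|_1\le e^{C/\sqrt\nu}\int_0^TR(t)\,dt,$$
*where*
$$R=\|\hat u_t+\hat u\hat u_x-\nu\hat u_{xx}\|_1+\nu\sum_{\partial I}|\partial_{\mathbf n}\hat u+\beta\hat u|.$$

*(b) There is an exact solution $\hat u$ of Burgers' equation, with a smooth initial value and $|\hat u|\le M$, such that*
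$$\sup_{\partial I\times(0,T]}|\partial_{\mathbf n}\hat u+\beta\hat u|\le e^{-c/\sqrt\nu},\qquad \|\hat u(T)-S\hat u(0)\|_1\ge c.$$

*Proof.* For (a), put $z(s)=\hat u(t+s)-S_s\hat u(t)$. Kato's inequality gives
$$\frac{d}{ds}\|z\|_1\le R(t+s)+2M\|z\|_\infty.$$
At fixed $\nu$, compactness shows that $\|z(s)\|_\infty\to0$ as $s\to0$, uniformly in $t$. Now telescope $S_{T-t}\hat u(t)$ over a partition of $[0,T]$, apply Theorem 3.1 to each term, and refine the partition. Part (b) is proved in Appendix B.5. ∎

### 4.2. The size of the mesh

For a class $\mathcal K$ of inputs, let $N_\nu(\mathcal K)$ be the least $N$ for which there are points $y_1,\dots,y_N\in I$ and a map $\mathcal G:\mathbb R^N\to L^1(I)$ with
$$\|\mathcal G(u_0(y_1),\dots,u_0(y_N))-Su_0\|_1\le\epsilon\qquad\text{for all }u_0\in\mathcal K.$$
No restriction is placed on $\mathcal G$.

For $k\ge1$, let $\mathcal K_k=\{u_0\in B_M:\|u_0\|_{C^k}\le B\}$. Let $\mathcal K_\omega$ consist of the inputs in $B_M$ that extend holomorphically, with modulus at most $B$, to a fixed ellipse with foci $0$ and $L$.

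**Theorem 4.2 (Mesh complexity).** *If $B$ is fixed and sufficiently large, then*
$$\log N_\nu(\mathcal K_k)\asymp\nu^{-1/2},\qquad N_\nu(\mathcal K_\omega)\asymp\nu^{-1/2}.$$
*The Chebyshev–Gauss–Lobatto points attain the second rate. With periodic or Dirichlet BCs, both numbers are bounded independently of $\nu$.*

*Proof.* For the upper bounds, interpolate the input, clip the interpolant to $[-M,M]$, and apply $S$. Piecewise linear interpolation has error $O(1/N)$ on $\mathcal K_k$. Chebyshev interpolation has error $O(e^{-cN})$ on $\mathcal K_\omega$. Now use Theorem 3.1, or the $L^1$ contraction for the other BCs.

For the lower bounds, we use the usual argument of indistinguishable inputs. If $0\le p\le r_0$ vanishes at all the $y_j$, and $u_*$ and $u_*+p$ both lie in the class, then Theorem 3.2 forces $\int_0^{x_0}p<e^{-c_1/\sqrt\nu}$.

For $\mathcal K_k$, some subinterval of $[0,x_0]$ of length $x_0/(N+1)$ has no mesh point in its interior. It supports a bump $0\le p\le r_0$ with $\|p\|_{C^k}\le1$ and mass at least $cN^{-k-1}$.

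For $\mathcal K_\omega$, choose $\tilde f$ to be a fixed polynomial and take
$$p(x)=r_0\prod_{j=1}^N\Big(\frac{x-y_j}{d}\Big)^2,$$
where $d$ is the diameter of the ellipse. Monic Legendre polynomials minimize the $L^2$ norm among monic polynomials, so $\int_0^{x_0}p\ge e^{-CN}$. Both lower bounds follow. ∎

### 4.3. Hard samples

Let $\mu$ be the law of
$$u_0=\sum_{k\ge0}\sigma_k\xi_k\cos(k\pi x/L),\qquad \sigma_k>0,\quad\sum_k\sigma_k<\infty,$$
with independent standard Gaussians $\xi_k$. This includes the Neumann field $\mathcal N(0,625(-4\Delta+25)^{-2})$ of [7]. Define
$$H_\nu(\Lambda)=\inf_{\mathcal G}\ \mu\{u_0\in B_M:\|\mathcal G(u_0)-Su_0\|_1>\epsilon\},$$
where $\mathcal G$ ranges over all $\Lambda$-Lipschitz maps from $(B_M,\|\cdot\|_\infty)$ to $L^1(I)$.

**Theorem 4.3 (Frequency of hard samples).** *We have*
$$\frac c\Lambda\le H_\nu(\Lambda)\le\frac C\Lambda\qquad\text{for }1\le\Lambda\le e^{c/\sqrt\nu},$$
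*and $H_\nu(\Lambda)=0$ for $\Lambda\ge e^{C/\sqrt\nu}$. With periodic or Dirichlet BCs, $H_\nu(\Lambda)=0$ for every $\Lambda\ge L$.*

*Proof.* The vanishing statements follow by taking $\mathcal G=S$.

*Lower bound.* Let $\bar f$ be the mean of $f$. The field $\tilde f=u_0-\sigma_0\xi_0+\bar f$ is independent of $\xi_0$. By density of cosine polynomials, $\|\tilde f-f\|_\infty<r_0$ with a positive probability that does not depend on $\nu$. Fix such an $\tilde f$ and its critical input $u_*$.

Put $\lambda=\min(r_0/2,c_0/6)/\Lambda$. In the stated range, $x_0\lambda\ge e^{-c_1/\sqrt\nu}$. Let $s\in[-\lambda,0]$ and $s'\in[\lambda,2\lambda]$. By order preservation and Theorem 3.2, the true outputs at $u_*+s$ and $u_*+s'$ differ by at least $c_0$. The outputs of $\mathcal G$ differ by at most $3\Lambda\lambda\le c_0/2$.

So $\mathcal G$ has error greater than $\epsilon$ on the whole of one of the two intervals. The density of $\xi_0$ is bounded below on the relevant bounded range, and Fubini's theorem gives the lower bound.

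*Upper bound.* Let $\tilde S$ be $S$ followed by clipping to $[-M,M]$, and let $F(u_0)=\int_I\tilde Su_0$. Since $F$ is monotone and $|F|\le ML$,
$$\int_{\mathbb R}\big[F(u_0+s+h)-F(u_0+s)\big]ds\le2MLh\qquad(h\ge0).\tag{4}$$
Set
$$\mathcal G(u_0)=\frac1\delta\int_0^\delta\tilde S(u_0+s)\,ds,\qquad\delta=\frac{4ML}{\Lambda}.$$
If $\|u_0-\tilde u_0\|_\infty=h$, then both outputs lie between $\mathcal G(u_0-h)$ and $\mathcal G(u_0+h)$. By (4), $\mathcal G$ is $\Lambda$-Lipschitz. On $B_M$, its error is at most $F(u_0+\delta)-F(u_0)$. Integrating first in $\xi_0$ and using (4) bounds the expectation of this quantity by $C\delta$. Markov's inequality finishes the proof. ∎

### 4.4. Discussion

Suppose a network consists of $n$ layers with Lipschitz constants at most $P$. By Theorem 4.3, accuracy $\epsilon$ on $B_M$ requires $n\log P\ge c\nu^{-1/2}$. This holds even if the network satisfies the BCs exactly.

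Mean test errors conceal this difficulty. If $I_N$ is a linear interpolation operator that reproduces constants, then $I_Nu_0-u_0$ is independent of $\xi_0$. Order preservation and (4) then give
$$\mathbb E\|\tilde SI_Nu_0-\tilde Su_0\|_1\le C\,\mathbb E\|I_Nu_0-u_0\|_\infty,$$
uniformly in $\nu$. A fixed mesh therefore suffices on average, although the worst case needs an exponentially fine one.

Our estimates are asymptotic. They do not show that the particular outliers seen in [7] at $\nu=0.1/\pi$ arise from this mechanism.

## 5. Conclusion

Changing only the BC turns the Burgers solution operator from a contraction into a map with condition number $\exp(\Theta(\nu^{-1/2}))$. The same scale governs the precision required of the BC, the mesh needed for uniform accuracy, and the Lipschitz constant at which hard samples disappear. For analytic inputs, Chebyshev sampling reduces the mesh to the optimal order $\nu^{-1/2}$.

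For $\beta=0$, the lower bound of Theorem 3.1 also applies to the two-dimensional Neumann problem of [7], by taking inputs that depend on one variable. The matching upper bound in higher dimensions, and the best constant in the exponent, remain open.

## Appendix A. Proof of the upper bound in Theorem 3.1

### A.1. A one-sided bound for the boundary value

**Lemma A.1.** *If $u_0\in B_M$, then $a'(t)\le C/t$ for $\nu/2\le t\le T$.*

*Proof.* The function $w=u_x$ satisfies $\mathcal D_uw=-w^2$, with $|w|\le\beta M$ on $\partial I$. Comparison gives Oleinik's inequality $w\le1/t+\beta M$. Thus $q=u_x-\beta u$ satisfies
$$\mathcal D_uq\le0,\qquad q(0,t)=0,\qquad q\le C/t.$$
Fix $t_*\in[\nu/2,T]$. On $[0,\nu]\times[t_*-\nu/4,t_*]$, put
$$\Theta=\frac{4(t_*-t)}\nu+4e^{M+1}\big(1-e^{-(M+1)x/\nu}\big).$$
Then $\mathcal D_u\Theta\ge0$ and $\Theta\ge0$. Also $\Theta\ge1$ on the bottom and right sides of the rectangle. Hence $q\le C\Theta/t_*$. Both sides vanish at $(0,t_*)$, so $\nu q_x(0,t_*)\le C/t_*$. Finally, $a'=\nu q_x(0,\cdot)+\nu\beta^2a-\beta a^2$. ∎

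### A.2. A barrier for the gap

**Lemma A.2.** *In the setting of Lemma 2.1, let $0<\tau\le t$ and $A\ge0$. Suppose that*
$$(\tau-h)\,a(t-h)\le\tau A\qquad\text{for }0\le h\le\tau.$$
*Then $\ell(0,t)\le A+\sqrt{2\nu/\tau}+4\nu/L$.*

*Proof.* Measure time $s$ from $t-\tau$. Choose $d>\tau A+\sqrt{2\nu\tau}+2\nu\tau/L$, and put $Y=L+d$ and $z=L-x$. The function
$$\bar\ell(x,s)=\frac1s\Big(Y\coth\frac{zY}{2\nu s}-z\Big)$$
solves Burgers' equation. Indeed, it equals $-2\nu(\log\eta)_x$ for the heat solution $\eta=s^{-1/2}e^{-(z^2+Y^2)/(4\nu s)}\sinh(zY/(2\nu s))$.

The inequalities $1\le\coth\theta\le1+1/\theta$ and $\sinh\theta\ge\theta$ give
$$\frac{x+d}s\le\bar\ell\le\frac{x+d}s+\frac{2\nu}z,\qquad\bar\ell_x(0,s)\le\frac1s+\frac{2\nu}{L^2}.$$
Moreover, $\bar\ell\to\infty$ as $s\to0$ or $x\to L$.

Suppose that $\ell$ touches $\bar\ell$ for the first time at some $s\le\tau$. By the strong maximum principle, this happens at $x=0$, and $\ell_x\le\bar\ell_x$ there. At that point $\ell>0$ and
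$$\gamma\ge\frac{d-\tau A}s>\sqrt{\frac{2\nu}s}+\frac{2\nu}L.$$
By (3), $\ell_x>1/s+2\nu/L^2$, a contradiction. Hence $\ell(0,t)\le d/\tau+2\nu/L$. Letting $d$ decrease to its lower limit proves the lemma. ∎

The hypothesis of Lemma A.2 holds in particular if
$$a(t-h)\le A(1+h/\tau)\qquad\text{for }0\le h\le\tau.\tag{5}$$

### A.3. Summation in time

We bound $a^+\gamma/\nu$ by a function $\Gamma$ that depends only on $u$. It suffices to consider times with $a(t)>0$.

For $t\le\nu$, Lemma A.2 with $\tau=t$ and $A=M$ allows
$$\Gamma(t)=\frac M\nu\Big(M+\sqrt{2\nu/t}+\frac{4\nu}L\Big),\qquad\text{so that}\quad\int_0^\nu\Gamma\le C.$$

For $t>\nu$, define
$$\mathcal M(t)=\sup_{0<h\le t/2}\frac{(a(t-h)-a(t))^+}h.$$
Then (5) holds with $A=a(t)$ and $1/\tau=2/t+\mathcal M(t)/a(t)$. We may therefore take
$$\Gamma(t)=\frac{2M}{\sqrt{\nu t}}+\sqrt{\frac{2M\mathcal M(t)}\nu}+\frac{4M}L.$$

Let $t_j=2^j\nu\le T$, $j\ge0$. By Lemma A.1 and $|a|\le M$, the variation of $a$ on $[t_j/2,\min(2t_j,T)]$ is at most $C$. On $J_j=[t_j,\min(2t_j,T)]$, the Hardy–Littlewood weak $(1,1)$ inequality gives $|\{\mathcal M>\lambda\}|\le C/\lambda$. Hence
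$$\int_{J_j}\sqrt{\mathcal M}\,dt\le\int_0^\infty\min(t_j,C\lambda^{-2})\,d\lambda\le C\sqrt{t_j}.$$
Summing over $j$ yields
$$\int_0^T\Gamma\,dt\le C\nu^{-1/2}.\tag{6}$$
The symmetry $u\mapsto-u(L-x,t)$ gives a corresponding function $\tilde\Gamma$ for the right endpoint, where the inflow speed is $b(t)=-u(L,t)$.

Now let $v$ solve the linearized problem with $v_0\ge0$ and $v_0\not\equiv0$. Integrating the equation gives
$$\|v(t)\|_1\le m(t):=\|v_0\|_1+\int_0^t\big[a^+v(0,s)+b^+v(L,s)\big]ds.$$
Fix $t$, and take $V_0=m(t)+\|v_0\|_1$ in Lemma 2.1. Since $\partial_sV(L,s)\ge-b^+v(L,s)$, we have $V\ge\|v_0\|_1>0$ up to time $t$. Also $V(0,t)\le2m(t)$. Therefore
$$a^+v(0,t)=\frac{a^+\gamma V(0,t)}{2\nu}\le\Gamma(t)m(t).$$
The same argument applies at $x=L$, so $m'\le(\Gamma+\tilde\Gamma)m$. By (6),
$$\|v(t)\|_1\le e^{C/\sqrt\nu}\|v_0\|_1\qquad(t\le T).$$
Comparison with $|v_0|$ removes the sign condition. Integrating the derivative of $S_t$ along segments in $B_M$ completes the proof. ∎

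## Appendix B. Proof of Theorem 3.2

The rescaling $u\mapsto\lambda^{-1}u(\lambda Tx,Tt)$ replaces $(L,M,T,\beta,\nu)$ by
$$\big(L/(\lambda T),\ M/\lambda,\ 1,\ \beta\lambda T,\ \nu/(\lambda^2T)\big).$$
Taking $\lambda$ small and then decreasing $M$, we may assume that
$$M=50,\qquad L\ge300,\qquad\beta\le10^{-3}.$$
For use in B.5, we allow any final time $T\in[9/10,1]$. All constants are uniform in this range.

Put $x_0=1/200$ and $t_0=2x_0/(3M)$. Define
$$\mathcal A=\Big\{u_0\in B_M:\ u_0\ge4\text{ on }[0,2x_0],\ \int_0^xu_0\ge-1\text{ for all }x\in I\Big\}$$
and
$$\alpha(u_0)=\min_{0\le t\le T}a(t).$$
The functional $\alpha$ is continuous and monotone. We show that every input in $\mathcal A$ with $2\le\alpha\le3$ is exponentially unstable, and then that such inputs exist.

### B.1. Lowering an inflow value requires a boundary slope

**Lemma B.1.** *Let $z\ge-M$ solve Burgers' equation on $[0,X]\times[0,t']$, where $X\ge3Mt'$. Suppose that $z(\cdot,0)\ge A$, with $0<A\le M$. Let $h\ge0$ be continuous, and suppose that $z_x(0,t)\le h(t)$ whenever $t>0$ and $z(0,t)<A$. Then, for $t\le t'$,*
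$$z(0,t)\ge A-A\int_0^th\,ds-\frac\nu A\max h-4Me^{-MX/(3\nu)}.$$

*Proof.* On the half-line, let $q$ be the bounded solution of $\mathcal D_Aq=0$ with $q(0,t)=h(t)$ and $q(\cdot,0)=0$. Then $0\le q\le\max h$, and integration by parts gives
$$\frac d{dt}\int_0^\infty q\,(1-e^{-Ax/\nu})\,dx=Ah.$$
Thus $Z=\int_x^\infty q$ satisfies $\mathcal D_AZ=0$ and $Z(0,t)\le A\int_0^th+(\nu/A)\max h$. Put
$$E=4M\cosh(Mx/\nu)\,e^{M(2Mt-X)/\nu},\qquad\Xi=z-A+Z+E.$$
We have $\Xi\ge0$ at $t=0$ and at $x=X$. Wherever $\Xi<0$, we have $-M\le z<A$, and hence
$$\mathcal D_z\Xi=(A-z)q+\mathcal D_zE>0.$$
At such a point with $x=0$, we also have $\Xi_x=z_x-h\le0$. The maximum principle and Hopf's lemma exclude a negative minimum. So $\Xi(0,t)\ge0$, which gives the claim. ∎

Applying the lemma to $z=u$, with $A=4$ and $h=4\beta$, gives
$$u_0\in\mathcal A\ \Longrightarrow\ a\ge3.9\text{ on }[0,t_0],\qquad\quad 4\le u_0\le M\ \Longrightarrow\ \alpha(u_0)\ge3.9.\tag{7}$$

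### B.2. A persistent inflow cannot drop suddenly

Define
$$K(x,t)=\frac{e^{-x^2/(4\nu t)}}{\sqrt{\pi\nu t}},\qquad g(t)=\exp\Big(\frac1{4\nu}\int_0^ta^2\Big),\qquad\psi(t)=\int_0^LK(x,t)\exp\Big(-\frac1{2\nu}\int_0^xu_0\Big)dx.$$

**Lemma B.2.** *Let $u_0\in\mathcal A$ and $\alpha(u_0)\ge2$. Then $\psi\le2g$ on $(0,T]$. Moreover, with $t_1=t_0/4$,*
$$|a(t)-a(s)|\le C(|t-s|+\nu)\qquad\text{for }s,t\in[t_1,T].$$

*Proof.* Parabolic regularity in the variables $(x/\nu,t/\nu)$ gives $|a'|\le C/\nu$ for $t\ge\nu$. Thus, for some $\sigma=c\nu$, we have $a\ge1$ up to time $T'=T+\sigma\le2$.

*Step 1: a boundary identity.* The Cole–Hopf function
$$\phi(x,t)=g(t)\exp\Big(-\frac\beta2\int_0^ta-\frac1{2\nu}\int_0^xu\Big)$$
solves $\phi_t=\nu\phi_{xx}$. Green's identity gives
$$\phi(0,t)=\psi(t)+\int_0^t\frac{a(s)\phi(0,s)}{2\sqrt{\pi\nu(t-s)}}\,ds+\nu\int_0^t\big[K(L,t-s)\phi_x(L,s)-K_x(L,t-s)\phi(L,s)\big]ds.$$
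The last term is $O(e^{-c/\nu})\phi(0,t)$. This follows from $\phi_x=-u\phi/(2\nu)$, the bound $\phi(L,s)\le Ce^{ML/(2\nu)}\phi(0,t)$, and $L^2/8>ML/2$.

Put $\rho(t)=\psi(t)/\phi(0,t)$, so that $\psi/g\le\rho\le C\psi/g$. With $\theta(r)=\frac1{4\nu}\int_{t-r}^ta^2$, we have $\phi(0,t-r)/\phi(0,t)=e^{-\theta(r)}(1+O(r))$. Since $\theta(r)\asymp r/\nu$,
$$\rho(t)=1-\int_0^t\frac{a(t-r)}{2\sqrt{\pi\nu r}}e^{-\theta(r)}dr+O(\nu).\tag{8}$$
In particular, $\psi\le2g$ on $(0,T']$.

Now let $t\in[t_1/2,T']$, and put $\bar a_r=(\frac1r\int_{t-r}^ta^2)^{1/2}$. Substituting $\theta=\theta(r)$ in $\int_0^\infty(\pi\theta)^{-1/2}e^{-\theta}d\theta=1$ gives
$$1=\int_0^t\frac{a(t-r)^2}{\bar a_r}\,\frac{e^{-\theta(r)}}{2\sqrt{\pi\nu r}}\,dr+O(e^{-c/\nu}).\tag{9}$$
By Lemma A.1, the function $D(t)=C_1t-a(t)^2$ is nondecreasing on $[t_1/4,T']$ for a suitable constant $C_1$. For $r\le t_1/4$,
$$a(t-r)^2-\bar a_r^2=\Delta_t(r)+O(r),\qquad\Delta_t(r):=\frac1r\int_{t-r}^t\big(D(s)-D(t-r)\big)ds\ge0.$$
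Insert (9) into (8), and discard the exponentially small part with $r>t_1/4$. This gives
$$\rho(t)=\int_0^{t_1/4}k_t(r)\Delta_t(r)\,dr+O(\nu),\qquad\frac{ce^{-Cr/\nu}}{\sqrt{\nu r}}\le k_t(r)\le\frac{Ce^{-cr/\nu}}{\sqrt{\nu r}}.\tag{10}$$

*Step 2: $\rho\le C\nu$ on $[t_1,T']$.* Let $y=\log(\psi/g)$. The definition of $\mathcal A$ gives $\psi\le e^{1/(2\nu)}$, while $g\ge e^{3/(4\nu)}$ for $t\ge3/4$. So it suffices to consider a time $t_*\in[t_1,3/4]$ with $y(t_*)\ge\log\nu$.

For $x\in I$ and $t\ge t_1/4$, we have $\partial_t^2\log K\ge-C/\nu$. Integrals of log-convex functions are log-convex. Hence $P=4\nu\log\psi+C_2t^2$ is convex for a suitable constant $C_2$. The function
$$\Phi=4\nu y+(C_2+C_1/2)t^2$$
satisfies $\Phi'=P'+D$, so it is convex as well.

We use a quadratic penalization, as in the theory of viscosity solutions. Let $\bar t$ maximize $y(t)-(t-t_*)^2/\nu$ over $[t_1/2,T']$. Then $y(\bar t)\ge y(t_*)$. Since $y\le\log2$, we also have $|\bar t-t_*|^2\le\nu\log(2/\nu)$, so $\bar t$ is an interior point. Convexity and maximality give
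$$0\le\Phi(t)-\Phi(\bar t)-\Phi'(\bar t)(t-\bar t)\le C(t-\bar t)^2.$$
For $r\le t_1/8$, evaluate this at $\bar t-2r$ and compare with the tangent at $\bar t-r$. The result is $\Phi'(\bar t)-\Phi'(\bar t-r)\le4Cr$. Since $P'$ is nondecreasing,
$$D(\bar t)-D(\bar t-r)\le Cr.$$
This extends to $r\le t_1/4$ because $D$ is bounded. Thus $\Delta_{\bar t}(r)\le Cr$, and (10) gives $\rho(\bar t)\le C\nu$. Hence $\rho(t_*)\le C\nu$.

*Step 3: conclusion.* For $2\sigma\le r\le3\sigma$, monotonicity of $D$ gives
$$\Delta_t(r)\ge\tfrac13\big(D(t-\sigma)-D(t-2\sigma)\big).$$
Also $\int_{2\sigma}^{3\sigma}k_t\ge c$. By (10) and Step 2, $D(t-\sigma)-D(t-2\sigma)\le C\nu$ for $t\in[t_1,T']$. Summing these increments gives $D(t)-D(s)\le C(t-s+\nu)$ for $t_1\le s\le t\le T$. Since $a\ge2$, the lemma follows. ∎

### B.3. Exponential amplification

**Lemma B.3.** *Let $u_0\in\mathcal A$ and $2\le\alpha(u_0)\le3$. Every solution of the linearized problem with $v_0\ge0$ satisfies*
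$$\int_0^Tv(0,t)\,dt\ge e^{c_2/\sqrt\nu}\int_0^{x_0}v_0\,dx,$$
*for a constant $c_2>0$.*

*Proof.* By a cutoff and comparison, we may assume that $v_0$ is supported in $[0,2x_0]$. Choose a smooth, positive, nonincreasing function $\omega$ with $\omega=e^{-Mx/\nu}$ on $[0,L-1]$ and $\omega'(L)=0$.

For $\delta>0$, let $\underline v$ solve $\mathcal L\underline v=0$ with initial value $v_0-\delta\omega'$, the BC (2) at $x=0$, and $\underline v(L,t)=0$. Then $0\le\underline v\le v^\delta$, where $v^\delta$ solves the linearized problem with the same initial value.

Apply Lemma 2.1 to $\underline v$, with $V_0=\|v_0\|_1+\delta\omega(0)$. We have $V(x,0)=\int_x^Lv_0+\delta\omega(x)$ and $V_t(L,t)=-\nu\underline v_x(L,t)\ge0$. Thus $V>0$. Initially, $\ell\ge u_0\ge4$ on $[0,2x_0]$, and $\ell=u_0+2M\ge4$ on $[2x_0,L-1]$.

For $t\in[t_0/2,T]$, Lemma B.2 gives (5) with $A=a(t)+C\nu$ and a small fixed $\tau\le t_0/4$. Lemma A.2 then yields
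$$0\le\gamma(t)\le C\sqrt\nu\qquad(t_0/2\le t\le T).\tag{11}$$
Choose a continuous $0\le\chi\le1$ that vanishes on $[0,t_0/2]$ and equals one on $[t_0,T]$. Put
$$h=3.9\beta+\frac{\chi\gamma^2}{2\nu}.$$
By (11), $h\le C$. If $\ell(0,t)<3.9$, then $t>t_0$ by (7), and $\ell_x(0,t)\le h(t)$ by (3). So Lemma B.1 applies to $\ell$, with $A=3.9$ and $X=L-1$.

At a time when $a\le3$, that lemma and (11) give
$$3+C\sqrt\nu\ge3.9-3.9\int_0^Th\,dt-o(1).$$
Since $\beta\le10^{-3}$, it follows that $\int\chi\gamma^2\ge c\nu$. Using (11) again, we get $\int\gamma\ge c\sqrt\nu$. Since $a\ge2$, the second identity in (3) gives $V(0,T)\ge e^{c/\sqrt\nu}V_0$. Therefore
$$M\int_0^Tv^\delta(0,t)\,dt\ge V(0,T)-V_0\ge(e^{c/\sqrt\nu}-1)\|v_0\|_1.$$
The constants do not depend on $\delta$. Letting $\delta\to0$ proves the lemma. ∎

We also need a local mass balance. Let $u\le\tilde u$ solve Burgers' equation, with both bounded by $M$. Put $z=\tilde u-u$, $\bar u=(u+\tilde u)/2$ and $\zeta=(d+Mt-x)^+$, where $0<d\le1$. Since $z_t+(\bar uz)_x=\nu z_{xx}$, integration by parts gives
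$$\frac d{dt}\int_Iz\zeta\,dx\ge\big[(\bar uz-\nu z_x)\zeta-\nu z\big]_{x=0}.\tag{12}$$

**Lemma B.4.** *Let $u_0\in\mathcal A$ and $\alpha(u_0)=2$. Suppose that $p\ge0$, $u_0+p\in B_M$ and $\int_0^{x_0}p\ge e^{-c_1/\sqrt\nu}$, where $c_1=c_2/2$. Then $\|S_T(u_0+p)-S_Tu_0\|_1\ge c_0$, for a constant $c_0>0$.*

*Proof.* Let $\tilde u$ be the solution starting from $u_0+p$, and let $\tilde a=\tilde u(0,\cdot)$. If $\alpha(u_0+p)\le3$, then Lemma B.3 applies along the whole segment from $u_0$ to $u_0+p$. This gives
$$2M\ge\int_0^T(\tilde a-a)\,dt\ge e^{c_1/\sqrt\nu},$$
which is false for small $\nu$. Hence $\tilde a>3$ throughout $[0,T]$.

On the other hand, $a=2$ at some time after $t_0$. By Lemma B.2, $a\le5/2$ on an interval of length $c$. Thus $\int_0^Tz(0,t)\,dt\ge c$. With $d=1$, the right side of (12) is at least $z(0,t)$. Therefore $(1+M)\|z(T)\|_1\ge c$. ∎

### B.4. Existence of critical inputs

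Choose a smooth function $f$ with $-30\le f\le9/2$ that changes sign once and satisfies
$$f=\tfrac92\ \text{ on }[0,2x_0],\qquad f=0\ \text{ on }[\tfrac1{20},L],\qquad\int_If=-\tfrac34.$$
Put $r_0=1/(4L)$ and $s_0=35$, and let $\|\tilde f-f\|_\infty<r_0$. For $0\le s\le s_0$, we have $\tilde f+s\in\mathcal A$ and $\|\tilde f+s\|_\infty\le40$. Since $\tilde f+s_0\ge4$, (7) gives $\alpha(\tilde f+s_0)>2$.

Suppose that $\alpha(\tilde f)\ge2$. Since $\tilde f\le5$, we have $2\le a\le5$, and so $g(1/100)\le e^{1/(16\nu)}$. Also $\int_0^x\tilde f\le-1/2$ for $x\ge1/20$. Restricting the integral that defines $\psi$ to $[1/20,1/20+\nu]$ gives
$$\psi(1/100)\ge c\sqrt\nu\,e^{3/(16\nu)}.$$
This contradicts $\psi\le2g$. Hence $\alpha(\tilde f)<2$.

By continuity, $\alpha(\tilde f+s_*)=2$ for some $s_*\in(0,s_0)$. Lemma B.4 now proves Theorem 3.2. Undoing the rescaling only changes the constants. ∎

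### B.5. Proof of Theorem 4.1(b)

Let $u$ start from the critical input $u_*=f+s_*$ for $T=1$. Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, and put $\delta=e^{-c_1/(2\sqrt\nu)}$. Let $\hat u$ solve the same problem as $u$, except that
$$\partial_{\mathbf n}\hat u+\beta\hat u=\delta\chi(t/\nu)\quad\text{at }x=0.$$
Then $\hat u\ge u$. For $t\le\nu$, both solutions lie between the barriers
$$u_*\pm\big[2\nu(e^{-x/\nu}+e^{(x-L)/\nu})+Ct\big].$$
Hence $u(\nu)$ and $\hat u(\nu)$ belong to $\mathcal A$. By (7), $\alpha(u(\nu))=2$ for the final time $1-\nu$.

Apply (12) to $z=\hat u-u$ on $[0,\nu]$, with $d=x_0/2$. Its right side is at least $\nu d\,\delta\chi(t/\nu)$. Thus
$$\int_0^{x_0}z(x,\nu)\,dx\ge c\nu^2\delta\ge e^{-c_1/\sqrt\nu}.$$
After time $\nu$, both solutions satisfy (2). Lemma B.4 gives $\|\hat u(1)-u(1)\|_1\ge c_0$. ∎

## Appendix C. Proof of Theorem 3.3

Rescale so that $I=[-1,1]$ and $M=1$. Put $w=-u_x$. Then $\mathcal Lw=0$, with $w=0$ on $\partial I$.

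### C.1. Upper bound

The weight $\zeta=2-e^{-2(x+1)/\nu}$ satisfies $u\zeta'+\nu\zeta''\le-e^{-4/\nu}\zeta$. By Kato's inequality, $\int|w|\zeta$ decays at least at the rate $e^{-4/\nu}$.

Standard smoothing in the variables $(x/\nu,t/\nu)$ gives $\|w(1)\|_\infty\le C/\nu$. It also gives $\|z(t+\nu)\|_\infty\le C\nu^{-1}\|z(t)\|_1$ for $t\ge1$, whenever $\mathcal Lz=0$ with Dirichlet or Neumann BCs. Hence
$$\int_2^\infty\|w\|_\infty\,dt\le C\nu^{-2}e^{4/\nu}.$$
A solution of the linearized problem satisfies $\mathcal D_uv=wv$. By the maximum principle,
$$\|v(t)\|_\infty\le\|v(2)\|_\infty\exp(C\nu^{-2}e^{4/\nu})\qquad(t\ge2).$$
Appendix A controls $t\le2$, and together with smoothing it bounds $\|v(2)\|_\infty$ by $e^{C/\sqrt\nu}\|v_0\|_1$. This proves the upper bound.

### C.2. Lower bound

Put
$$k=\tfrac34,\qquad\vartheta(x)=-\tanh\frac{kx}{2\nu},\qquad\eta=-\vartheta'(1)\le C\nu^{-1}e^{-k/\nu},\qquad\varphi=\vartheta+\eta x.$$
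The function $\varphi$ is odd and nonincreasing, with $\|\varphi\|_\infty<1$ and $\varphi'(\pm1)=0$. Take $u_0=\varphi$. Then $u$ is odd, $w\ge0$ and $xu\le0$.

*Step 1: the shock persists.* On $[-1,0]$, concavity gives $x\vartheta'\le\vartheta\le2\varphi$. Also $\nu\varphi''=k\vartheta\vartheta'$. Let $\underline u=e^{-3\eta t}\varphi$. For $t\le T_\nu:=\log(4/3)/(3\eta)$ we have $e^{-3\eta t}\ge k$, and so
$$e^{3\eta t}\mathcal D_{\underline u}\underline u\le-3\eta\varphi+k(\varphi\varphi'-\vartheta\vartheta')=-3\eta\varphi+k\eta(\varphi+x\vartheta')\le0.$$
Comparison gives $u\ge k\varphi$ on $[-1,0]\times[0,T_\nu]$. In particular, $w(0,t)\ge1$ and $\|w(t)\|_1\ge1$ for $t\le T_\nu$.

*Step 2: its tail reaches the boundary.* On $[-1,0]$, put $\underline w=e^{x/\nu}-e^{-1/\nu}$. Then
$$\mathcal D_u\underline w\le0\le w^2=\mathcal D_uw.$$
We also have $\underline w\le-\varphi'$. Indeed, both sides vanish at $-1$, and $-\varphi''\ge c\nu^{-2}e^{kx/\nu}\ge\underline w'$ on $[-1,-\nu]$. On $[-\nu,0]$ we have $-\varphi'\ge1$.

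By Step 1 and comparison, $w\ge\underline w$ on $[-1,0]$ up to time $T_\nu$. By symmetry,
$$\partial_{\mathbf n}w\le-\nu^{-1}e^{-1/\nu}\quad\text{at both endpoints}.$$

*Step 3: a growing subsolution.* Define $\lambda>0$ by $2\lambda^2=e^{-1/\nu}$, and put
$$z=e^{\lambda t}\big(\lambda+w+\lambda^2x^2/\nu\big).$$
Step 2 gives $\partial_{\mathbf n}z\le0$. Since $\mathcal L1=-w$, $\mathcal Lw=0$ and $\mathcal Lx^2=2xu-wx^2-2\nu\le-2\nu$, we obtain
$$e^{-\lambda t}\mathcal Lz\le-\lambda^2+\lambda^3/\nu\le0.$$
So the solution of the linearized problem starting from $z(0)$ stays above $z$ up to time $T_\nu$. Finally, $\|z(0)\|_1\le3$ and $\|z(T_\nu)\|_1\ge e^{\lambda T_\nu}$. Therefore
$$\kappa_\nu(T_\nu)\ge\tfrac13e^{\lambda T_\nu}\ge\tfrac13\exp\big(c\nu e^{1/(4\nu)}\big).\qquad∎$$
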